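# Conservative Forward and Inverse Unscented Kalman Filters for Smooth, Detectable and Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trackers and counter-adversarial systems act on the error covariance reported by an unscented Kalman filter (UKF) or by its inverse (I-UKF). Existing proofs that such a covariance is conservative treat a linearized model or a single update. We prove a guarantee for the non-linear model itself. The model has Gaussian noise of level $\varepsilon$ and bounded first and second derivatives, and it is globally detectable and stabilizable. For every sigma-point rule with non-negative weights, every observation record and every time, the true conditional mean-squared error matrix differs from the filter's covariance by at most $C\varepsilon^2\min\{\varepsilon r+\varepsilon^2r^4,r^2\}$. The filter computes the scalar $r$ recursively from its own residuals and covariances. Adding this amount makes the filter conservative, even after it has lost track. Under the other assumptions, detectability is necessary and sufficient for residuals to bound the error of every estimator. For small noise, and with exponentially rare restarts, the inflated covariance exceeds that of the optimal filter by $O(\varepsilon^3)$ on average, uniformly in time. Examples show that the dependence on $\varepsilon$ and $r$ is sharp, and that no inflation fixed in advance gives the same guarantee. The results apply to the I-UKF when the attacker's tracker and action map are smooth and the tracker forgets its initial condition exponentially.

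## I. Introduction

Navigation, guidance and radar tracking all require a state estimate together with a statement of its accuracy [2]. The reported covariance sets validation gates, weights the estimate in fusion, and determines safety margins. The same need arises in *inverse cognition*, where a defender uses an attacker's noisy actions to infer what the attacker has estimated about it [4]. A defender that understates its own error will plan against a belief that the attacker does not hold.

For non-linear systems, these tasks are commonly assigned to the unscented Kalman filter (UKF) [3] and, on the defender's side, to the inverse UKF (I-UKF) of Singh, Mishra and Chattopadhyay [1]. Both replace the posterior by a Gaussian at every step, so their covariance need not bound their error. It is shown in [1, Theorem 3] that the I-UKF is *conservative* when its statistically linearized model is taken as exact. As noted there, the conclusion may fail otherwise.

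In practice, one monitors the normalized innovations and trusts the covariance when they look typical [2]. In this paper, we turn this rule of thumb into a theorem. We identify the systems for which small residuals imply a small error. For those systems, we determine the order of the inflation that makes a sigma-point filter conservative for every observation record.

### A. Prior Art

The stability analyses in [1], [5], [6] bound the mean-squared error under hypotheses on quantities that the running filter generates, and [1], [6] also assume bounds on unknown matrices that absorb the linearization error. Verifiable mean-squared bounds are available for cone-bounded non-linearities [7] and for contractive filter dynamics [8]. These bounds are averaged over the data. They use worst-case constants and need not be close to the posterior covariance.

The closest results on conservativeness are due to Jiang *et al.* [9], [10]. In particular, [10, Proposition 3] gives a conservative covariance for one update with a quadratic measurement function, assuming that the prior is Gaussian and its covariance exact. That assumption is lost after the first non-linear step.

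Gaussian filters have also been compared with the optimal filter. Picard [11] established small-noise efficiency of the extended Kalman filter (EKF) in continuous time, under conditions that keep it on track. Carrillo *et al.* [12] treat near-Gaussian problems over a fixed horizon with bounded data. Computable error bounds for static Laplace approximations appear in [13]. To our knowledge, no earlier result bounds the error in a sigma-point filter's covariance for all records and all times without assuming that the filter is stable.

Our detectability condition is a weak form of incremental input/output-to-state stability [14]. Deterministic least-squares estimators are known to be stable under such conditions [15], [16], and our first theorem is a Bayesian counterpart of those results. The proofs also borrow the control representation of normalizing constants [17], the hole-filling argument [18], adjoint-weighted residuals [19], and Stein's method [20].

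### B. Our contributions

The positive results assume Gaussian noise, bounded first and second derivatives, and global stabilizability.

**1) Residuals certify the error.** A fading sum of residuals bounds the conditional mean-squared error of every estimator, for every record, if and only if the system is detectable (Theorem 1).

**2) Conservative UKF and I-UKF.** For detectable systems, one additional scalar recursion makes a sigma-point filter with non-negative weights conservative at all times (Theorem 2). We assume nothing about the filter's stability, initialization or covariance. The same scalar bounds the filter's bias and the deviation of the posterior marginals from Gaussianity.

**3) Efficiency.** For detectable systems with small noise, and with exponentially rare restarts, the conservative covariance is on average within $O(\varepsilon^3)$ of the optimal one, uniformly in time (Theorem 3).

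**4) Sharpness.** A scalar example attains our bound up to a constant and rules out inflation fixed in advance (Theorem 4). No deterministic method with a bounded number of function evaluations can improve the order $\varepsilon^3$ (Theorem 5). Observability of the linearized model cannot replace detectability (Theorem 6).

Section II describes the model and Section III the filter. Section IV states the guarantees, Section V gives the matching examples, and Section VI concludes. The appendices contain the proofs.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $\sqrt A$ is any square matrix with $\sqrt A\sqrt A^{T}=A$. The symbol $\partial$ denotes a Jacobian, and $d_{TV}$ is the total variation distance.

## II. System Model

For a noise level $0<\varepsilon\le1$, consider

$$
x_0=\bar x+\varepsilon w_0,\qquad x_k=f_k(x_{k-1},\varepsilon w_k),\qquad y_k=h_k(x_k)+\varepsilon v_k,\quad k\ge1. \tag{1}
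$$

Here $x_k\in\mathbb R^{n_x}$, and all $w_k,v_k$ are independent standard Gaussian vectors. Other covariances are absorbed into $f_k$, $h_k$ and the choice of coordinates. The process noise may be non-additive and of lower dimension than the state.

To treat time $0$ like any other, we set $f_0(x,w)=\bar x+w$, $h_0=0$ and $y_0=v_0=0$. All states, estimates and covariances at time $-1$ are zero.

**Forward problem.** The attacker tracks a defender with dynamics $f$ and sensor $h$. The noise covariances are $\varepsilon^2Q$ and $\varepsilon^2R$, with $R\succ0$. This is (1) with $f_k(x,w)=f(x)+\sqrt Q\,w$ and $h_k=\sqrt R^{-1}h$.

**Inverse problem.** The defender knows its own exogenous trajectory $x_k^{d}$. The attacker updates its tracker state by a known map $T_k$ of the previous state and the new measurement. The defender observes the action $g$ in noise of covariance $\varepsilon^2R_a\succ0$. This is (1) with $x_k$ the full tracker state and

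$$
f_k(x,w)=T_k\big(x,\,h(x_k^{d})+\sqrt R\,w\big),\qquad h_k=\sqrt{R_a}^{-1}g .
$$

Bayes' formula defines the posterior for *every* record $y_1,\dots,y_k$. We denote its expectation by $\mathbb E_k$ and the posterior covariance of $x_k$ by $\mathrm{Cov}_k$.

## III. Conservative UKF

### A. Sigma-point recursions

Fix finitely many points $\xi_i=(\xi_i^x,\xi_i^w)$ and weights $\omega_i\ge0$ such that

$$
\sum_i\omega_i=1,\qquad \sum_i\omega_i\xi_i=0,\qquad \sum_i\omega_i\xi_i\xi_i^T=I .
$$

This includes the unscented rule with $\kappa\ge0$ and the cubature and Gauss–Hermite rules. Given $(\hat x_{k-1},\Sigma_{k-1})$, compute

$$
s_i=f_k\big(\hat x_{k-1}+\sqrt{\Sigma_{k-1}}\,\xi_i^x,\ \varepsilon\xi_i^w\big),\qquad q_i=h_k(s_i).
$$

Let $\bar s,\bar q$ be the weighted means and $\Sigma^{ss},\Sigma^{sq},\Sigma^{qq}$ the weighted covariances. With $\Sigma^y=\Sigma^{qq}+\varepsilon^2I$, set

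$$
\hat x_k=\bar s+\Sigma^{sq}(\Sigma^y)^{-1}(y_k-\bar q),\qquad
\Sigma_k=\Sigma^{ss}-\Sigma^{sq}(\Sigma^y)^{-1}(\Sigma^{sq})^T. \tag{2}
$$

In the inverse problem, this is the augmented-state I-UKF of [1], applied to the full tracker state.

### B. Covariance inflation

Fix any threshold $\bar\sigma\ge1$. A step $k\ge1$ is *regular* if it is computed by (2) and $\|\Sigma_{k-1}\|\le\bar\sigma\varepsilon^2$. Step $0$ is regular if $(\hat x_0,\Sigma_0)=(\bar x,\varepsilon^2I)$. At an irregular step, $\hat x_k$ and $\Sigma_k\succeq0$ may be arbitrary. This allows wrong initializations, resets, and a UKF whose covariance grows without bound.

For any sequence $z=(z_j)$, define

$$
d_j(z)=z_j-f_j(z_{j-1},0),\qquad \mathcal R_j(z)=|d_j(z)|^2+|y_j-h_j(z_j)|^2 .
$$

Alongside (2), the filter runs the scalar recursion

$$
\begin{aligned}
b_k^2&=1+\varepsilon^{-2}\big(\mathcal R_k(\hat x)+\|\Sigma_k\|+\mathbf 1\{\text{step }k\text{ is irregular}\}\big),\\
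r_k^2&=\theta r_{k-1}^2+b_k^2,\qquad r_{-1}=0 .
\end{aligned} \tag{3}
$$

It reports the covariance

$$
\Sigma_k^+=\Sigma_k+C_*\varepsilon^2\Delta(r_k)I,\qquad \Delta(r)=\min\{\varepsilon r+\varepsilon^2r^4,\ r^2\}. \tag{4}
$$

The constants $\theta<1$ and $C_*$ come from Theorem 2. The inflated matrix is not fed back into (2). Computing it takes one extra evaluation each of $f_k$ and $h_k$, and no derivatives.

Put $p_k=f_k(\hat x_{k-1},0)$ and $\nu_k=(y_k-h_k(p_k))/\varepsilon$. At a regular step, $b_k$ is comparable to $1+|\nu_k|$ (Lemma 2). While the steps are regular, $r_k^2$ is therefore comparable to the familiar fading sum of squared normalized innovations, plus a constant.

### C. Restarts

A filter that has lost track remains conservative, but its inflation may stay large. For Theorem 3 only, we add a gate $\delta>0$. If $|y_k-h_k(p_k)|\le\delta$, the filter uses (2). Otherwise it *restarts*: it sets $\Sigma_k=\varepsilon^2I$ and $\hat x_k=z_k$, where $z$ is a measurably chosen sequence that minimizes

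$$
\sum_{j=0}^k\rho^{k-j}\mathcal R_j(z)
$$

to within $\varepsilon^2$. Here $\rho$ is the constant in the assumptions below. A restart is an irregular step. It requires a non-convex discounted least-squares fit, as in [16].

**Remark 1 (Other filters).** The proofs use (2) only through Lemma 2. That lemma also holds, with the same proof, for the EKF and for the additive-noise UKF that redraws its sigma points before the measurement update.

## IV. Performance Analyses

Since $\Sigma_k$ depends on the data, we compare it with the error given the same data.

**Definition 1 (Conservative estimate).** Let $M_k=\mathbb E_k[(x_k-\hat x_k)(x_k-\hat x_k)^T]$. The pair $(\hat x_k,\Sigma_k^+)$ is *conservative* if $M_k\preceq\Sigma_k^+$ for every record.

The matrix $M_k$ includes the bias. Averaging over the data gives the weaker, unconditional form of conservativeness.

We use the following assumptions, with constants $L\ge1$ and $0<\rho<1$. They concern the system only.

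**A1 (Smoothness).** The maps $f_k,h_k$ are $C^2$, with first and second derivatives bounded by $L$.

**A2 (Detectability).** For all $0\le s\le k$ and all sequences $z,z'$,

$$
|z_k-z_k'|^2\le L\rho^{k-s}|z_s-z_s'|^2+L\sum_{j=s+1}^k\rho^{k-j}\Big(|d_j(z)|^2+|d_j(z')|^2+|h_j(z_j)-h_j(z_j')|^2\Big).
$$

**A3 (Stabilizability).** There are $C^2$ maps $\phi_j$, with first and second derivatives bounded by $L$, that have the following property. For all vectors $\bar w_j$ and all $s\le k$, the composition of the maps $x\mapsto f_j(x,\phi_j(x)+\bar w_j)$, $j=s+1,\dots,k$, is $L\rho^{k-s}$-Lipschitz. We set $\phi_0=0$.

**Remark 2 (Forward problem).** Assume A1, and enlarge $L$ as needed. If $Q\succ0$, then A3 holds with $\phi_j=-\sqrt Q^{-1}f$. Assumption A2 holds if the noise-free outputs over a window of fixed length determine the state at its start in a uniformly Lipschitz way. The dynamics may be unstable and far from linear.

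Below, $C$ and $c$ denote positive constants that depend only on $L$, $\rho$, the dimensions, the sigma-point rule and $\bar\sigma$. The same applies to $O(\cdot)$. These constants never depend on $\varepsilon$, $k$ or the record.

### A. Arbitrary estimators

**Theorem 1 (Residual bound).** *Assume A1 and A3. Then A2 holds if and only if there are $C<\infty$ and $\theta<1$ such that*

$$
\mathbb E_k|x_k-z_k|^2\le C\sum_{j=0}^k\theta^{k-j}\big(\varepsilon^2+\mathcal R_j(z)\big) \tag{5}
$$

*for all $\varepsilon$, $\bar x$, $k$, all records and all sequences $z$, and the same bound holds when the model is started at any later time.*

*Proof:* See Appendix A.

Averaged over the data, (5) is immediate from A2. The content of the theorem is that it holds for each record. One must exclude the possibility that the posterior explains the recent data by large noises, perhaps because of an outlier in the distant past.

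### B. Conservative estimator

**Theorem 2 (Conservativeness).** *Assume A1–A3. There are constants $\theta<1$ and $C_*$, with the dependence stated above, such that for every $\varepsilon\in(0,1]$, every record and every $k$,*

$$
\|M_k-\Sigma_k\|\le C_*\varepsilon^2\Delta(r_k), \tag{6}
$$

$$
|\mathbb E_kx_k-\hat x_k|\le C\varepsilon\min\{\varepsilon r_k^2,\,r_k\}. \tag{7}
$$

*In particular, $(\hat x_k,\Sigma_k^+)$ is conservative, and*

$$
\mathrm{Cov}_k\preceq M_k\preceq\Sigma_k^+\preceq \mathrm{Cov}_k+C\varepsilon^2\Delta(r_k)I. \tag{8}
$$

*Moreover, let $u$ be a unit vector with $\sigma^2=u^T\Sigma_ku/\varepsilon^2>0$. Then the posterior law $\pi_{k,u}$ of $u^Tx_k$ satisfies*

$$
d_{TV}\big(\pi_{k,u},\ \mathcal N(u^T\hat x_k,u^T\Sigma_ku)\big)\le \frac{C\varepsilon r_k^2}{\min\{\sigma^2,1\}}. \tag{9}
$$

*Proof:* See Appendix B.

The theorem does not require the posterior to be unimodal or the filter to be near the state.

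**Corollary 1 (I-UKF).** *In the inverse problem, let $T_k$ and $g$ be $C^2$ with uniformly bounded first and second derivatives. Suppose that, for every measurement sequence, the tracker state at time $k$ is an $L\rho^{k-s}$-Lipschitz function of its state at time $s$. Then A1–A3 hold, so the I-UKF with (3)–(4) is conservative. The constants do not depend on the defender's trajectory.*

*Proof:* After enlarging $L$, A1 is immediate and A3 holds with $\phi_j=0$. By telescoping, any sequence $z$ is, at time $k$, within $L\sum_{j=s+1}^k\rho^{k-j}|d_j(z)|$ of the noise-free orbit started from $z_s$. Two such orbits differ by at most $L\rho^{k-s}|z_s-z_s'|$. The Cauchy–Schwarz inequality now gives A2. ∎

**Remark 3 (Scope).** Corollary 1 needs no observability of the action map. It covers exponentially stable Kalman filters with bounded gains and smooth contracting non-linear observers. It does not automatically cover an attacker that runs an unmodified UKF. A state-dependent gain multiplying an unbounded innovation can violate A1, and forgetting must be verified separately.

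### C. Efficiency

The next result shows that, for data generated by the model, the inflation is of smaller order than the noise variance $\varepsilon^2$.

**Theorem 3 (Time-uniform efficiency).** *Assume A1–A3 and take $\bar\sigma=L^3+1$. There is a constant $\delta>0$ such that, for $\varepsilon\le\delta$, the filter of Section III-C started from $(\bar x,\varepsilon^2I)$ is conservative and satisfies*

$$
\sup_k\mathbb E\|\Sigma_k^+-\mathrm{Cov}_k\|\le C\varepsilon^3,\qquad \sup_k\mathbb E|\hat x_k-\mathbb E_kx_k|^2\le C\varepsilon^4. \tag{10}
$$

*The probability of a restart at any given time is at most $Ce^{-c/\varepsilon^2}$.*

*Proof:* See Appendix C.

With high probability, the restarted filter therefore coincides with the plain UKF for an exponentially long time.

## V. Analytical Examples

The following scalar examples show that the preceding results are sharp. Conservativeness is always meant as in Definition 1.

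### A. Necessary inflation for the I-UKF

Consider one step of the model

$$
x_1=\varepsilon w_1,\qquad y_1=h(x_1)+\varepsilon v_1 . \tag{11}
$$

This is the inverse problem for a defender at rest and an attacker whose estimate is its latest measurement. Let $h$ be smooth with $h(0)=0$ and $h'(0)=1$. Let $h''$ be even and supported in $[-1,1]$, with $0\le h''\le h''(0)=1/2$. Then A1–A3 hold.

**Theorem 4.** *For this $h$ and every correctly initialized filter (2), there are $t_0,c>0$ such that, for all small $\varepsilon$ and all $y_1\le-t_0\varepsilon$,*

$$
M_1-\Sigma_1\ge c\,\varepsilon^2\Delta(r_1).
$$

*Furthermore, for every estimate that is affine in $y_1$, the error $M_1$ is an unbounded function of $y_1$.*

*Proof:* See Appendix D-A.

The uninflated filter is thus overconfident on an event whose probability stays positive as $\varepsilon\to0$. Enlarging the assumed noise covariances in advance cannot make it conservative, because the update remains affine.

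### B. Methods with finitely many evaluations

**Theorem 5.** *In the model (11), consider a deterministic method that receives $y_1$, evaluates $h$ and its derivatives at no more than $N$ adaptively chosen points, and returns $(\hat x,\Sigma)$. Suppose it is conservative for every smooth $h$ with $|h'|,|h''|\le2$. Then there is $c_N>0$ such that, for $h(x)=x$, all small $\varepsilon$ and all $|y_1|\le\varepsilon$,*

$$
\Sigma\ge \mathrm{Cov}_1+c_N\varepsilon^3 .
$$

*Proof:* See Appendix D-B.

Hence no such method can improve the first bound in (10).

### C. Failure without detectability

Let $f_k(x,w)=F(x)+w$, $h_k=h$ and $\bar x=1$. Here $F$ is odd, $h$ is even, and both are smooth and constant on $[2,\infty)$. On $[1/2,3/2]$, let $F(x)=(1+x)/2$ and $h(x)=x-1$. Assumptions A1 and A3 hold, and the linearization at $x=1$ is stable, observable and controllable.

**Theorem 6.** *For small $\varepsilon$ and the record $y_k\equiv0$, the correctly initialized filter (2) has zero innovations and $\Sigma_k\le\varepsilon^2$ for all $k$. Nevertheless, $\liminf_kM_k\ge1/2$.*

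*Proof:* See Appendix D-C.

## VI. Summary

For smooth, detectable and stabilizable systems with Gaussian noise, a sigma-point filter can bound the error in its own covariance by one scalar recursion. The resulting UKF and I-UKF are conservative for every record and at every time. The inflation has the optimal order for these filters. With small noise and rare restarts, its average is $O(\varepsilon^3)$ uniformly in time. The constants can be traced through the proofs, but we have not optimized them, and they may be large in high dimension or for weakly detectable systems.

## Appendix A: Proof of Theorem 1

### A. Preliminaries to the Proof

Fix $k$, a record and a sequence $z$. Regard $x_j$ and $v_j=(y_j-h_j(x_j))/\varepsilon$ as functions of $w=(w_0,\dots,w_k)$. The posterior density of $w$ is proportional to $e^{-U}$, where

$$
U=\tfrac12\sum_{j=0}^k\ell_j,\qquad \ell_j=|w_j|^2+|v_j|^2 .
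$$

Put $e_j=(x_j-z_j)/\varepsilon$, so that $e_{-1}=0$, and put $c_j^2=1+\varepsilon^{-2}\mathcal R_j(z)$. We also use the variables

$$
\tilde w_j=w_j-\big(\phi_j(x_{j-1})-\phi_j(z_{j-1})\big)/\varepsilon. \tag{12}
$$

Since $x_{j-1}$ depends only on earlier noises, $w\mapsto\tilde w$ is a triangular bi-Lipschitz bijection with unit Jacobian determinant. In these variables,

$$
x_j=\Psi_j(x_{j-1}),\qquad \Psi_j(x)=f_j\big(x,\ \phi_j(x)-\phi_j(z_{j-1})+\varepsilon\tilde w_j\big),
$$

and A3 applies to the maps $\Psi_j$.

**Lemma 1 (Posterior moments).** *Assume A1–A3. There is $\theta_0<1$ such that, for every $\theta\in[\theta_0,1)$,*

$$
\Big(\mathbb E_k\Big[\sum_{j=0}^k\theta^{k-j}(|e_j|^2+\ell_j)\Big]^2\Big)^{1/2}\le C\sum_{j=0}^k\theta^{k-j}c_j^2 .
$$

*Proof:* Fix $0\le s\le k$ and condition on $w_0,\dots,w_{s-1}$. Put $B_s=|e_{s-1}|^2+\sum_{j=s}^kc_j^2$. Let $n$ be the dimension of $(w_s,\dots,w_k)$. Since $c_j\ge1$, we have $n\le CB_s$. The conditional density of these variables is

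$$
Z_s^{-1}(2\pi)^{-n/2}\exp\Big(-\tfrac12\sum_{j\ge s}\ell_j\Big).
$$

We first bound $Z_s$ from below. We have $|\Psi_j(z_{j-1})-z_j|\le\varepsilon(L|\tilde w_j|+c_j)$. Telescoping with A3 gives

$$
|e_j|\le L\rho^{j-s+1}|e_{s-1}|+L\sum_{i=s}^j\rho^{j-i}(L|\tilde w_i|+c_i).
$$

Also, $\ell_j\le C(|\tilde w_j|^2+|e_{j-1}|^2+|e_j|^2+c_j^2)$. Hence $\sum_{j\ge s}\ell_j\le C(B_s+\sum_{j\ge s}|\tilde w_j|^2)$. Integrating in the variables (12) yields $Z_s\ge e^{-CB_s}$.

It follows that the conditional expectation of $\exp(\frac14\sum_{j\ge s}\ell_j)$ is at most $2^{n/2}/Z_s\le e^{C_1B_s/4}$, for a constant $C_1$. Setting $X_s=(\sum_{j\ge s}\ell_j-C_1B_s)_+$, we obtain

$$
\sum_{j=s}^k\ell_j\le C_1B_s+X_s,\qquad \mathbb E_ke^{X_s/4}\le2. \tag{13}
$$

Next, put

$$
\Lambda=\sum_j\theta^{k-j}\ell_j,\qquad \mathcal E=\sum_j\theta^{k-j}|e_j|^2,\qquad \mathcal C=\sum_j\theta^{k-j}c_j^2 .
$$

We have $|d_j(x)|\le L\varepsilon|w_j|$, $|h_j(x_j)-h_j(z_j)|\le\varepsilon(|v_j|+c_j)$ and $|e_0|\le|w_0|+c_0$. Thus A2 gives $|e_j|^2\le C\sum_{i\le j}\rho^{j-i}(\ell_i+c_i^2)$. For $\theta\ge\sqrt\rho$, summation yields

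$$
\mathcal E\le C_2(\Lambda+\mathcal C), \tag{14}
$$

with $C_2$ independent of $\theta$.

Now average (13) with the weights $\varpi_0=\theta^k$ and $\varpi_s=(1-\theta)\theta^{k-s}$ for $s\ge1$. They satisfy $\sum_{s\le j}\varpi_s=\theta^{k-j}$, so

$$
\Lambda\le C_1\frac{1-\theta}{\theta}\,\mathcal E+C_1\mathcal C+\sum_s\varpi_sX_s .
$$

Choose $\theta_0\in[\sqrt\rho,1)$ with $C_1C_2(1-\theta_0)/\theta_0\le1/2$. Inserting (14) and absorbing $\Lambda/2$ gives $\Lambda\le C\mathcal C+2\sum_s\varpi_sX_s$. The weights sum to one, $\mathbb E_kX_s^2\le C$, and $\mathcal C\ge1$. Together with (14), this proves the lemma. ∎

### B. Proof of the Theorem

If A2 holds, Lemma 1 gives (5). The assumptions are unchanged by starting at a later time.

Conversely, assume (5) and take two sequences $z,z'$. By shifting time, it suffices to treat $s=0$. Choose $\bar x=z_0'$ and the record $y_j=h_j(z_j')$. Then

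$$
|z_k-z_k'|^2\le2\mathbb E_k|x_k-z_k|^2+2\mathbb E_k|x_k-z_k'|^2 .
$$

Apply (5) to both terms and let $\varepsilon\to0$. This gives A2, after increasing $L$ and $\rho$ if necessary. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries to the Proof

Write $P_j=\Sigma_j/\varepsilon^2$. Let $F_j,G_j$ be the Jacobians of $f_j$ in $x$ and $w$ at $(\hat x_{j-1},0)$. Put $H_j=\partial h_j(p_j)$ and $J_j=\partial\phi_j(\hat x_{j-1})$, and define

$$
\begin{aligned}
P_j^-&=F_jP_{j-1}F_j^T+G_jG_j^T,& K_j&=P_j^-H_j^T(H_jP_j^-H_j^T+I)^{-1},\\
A_j&=(I-K_jH_j)F_j,& N_j&=F_j+G_jJ_j .
\end{aligned}
$$

At a regular step, all these matrices are bounded by a constant.

**Lemma 2 (One regular step).** *At a regular step,*

$$
P_j=(I-K_jH_j)P_j^-+O(\varepsilon),\qquad \hat x_j=p_j+\varepsilon K_j\nu_j+O\big(\varepsilon^2(1+|\nu_j|)\big).
$$

*Moreover, $c\,b_j\le1+|\nu_j|\le Cb_j$.*

*Proof:* At step $0$ the identities are exact. For $j\ge1$, put $t_i=F_j\sqrt{P_{j-1}}\,\xi_i^x+G_j\xi_i^w$. Taylor's formula gives

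$$
s_i=p_j+\varepsilon t_i+O(\varepsilon^2),\qquad q_i=h_j(p_j)+\varepsilon H_jt_i+O(\varepsilon^2).
$$

The $t_i$ have weighted mean zero and weighted covariance $P_j^-$. After division by $\varepsilon^2$, the matrices $\Sigma^{ss},\Sigma^{sq},\Sigma^y$ are therefore within $O(\varepsilon)$ of $P_j^-$, $P_j^-H_j^T$ and $H_jP_j^-H_j^T+I$. Both innovation matrices dominate $I$, so their inverses also differ by $O(\varepsilon)$.

Substitution in (2) proves the identities, and these give $b_j\le C(1+|\nu_j|)$. Finally, $\varepsilon|\nu_j|\le|y_j-h_j(\hat x_j)|+L|\hat x_j-p_j|$. ∎

Given a unit vector $u$, define backwards in time

$$
\lambda_k=u,\qquad \lambda_{j-1}=A_j^T\lambda_j,\qquad \alpha_j=G_j^T(I-K_jH_j)^T\lambda_j,\qquad \beta_j=-K_j^T\lambda_j,
$$

and put $\zeta_j=P_j\lambda_j$. The matrix $\Pi=(I-K_jH_j)P_j^-$ is symmetric. It satisfies $K_j=\Pi H_j^T$ and the Joseph form $\Pi=(I-K_jH_j)P_j^-(I-K_jH_j)^T+K_jK_j^T$. By Lemma 2, at a regular step,

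$$
\lambda_j^TP_j\lambda_j=\lambda_{j-1}^TP_{j-1}\lambda_{j-1}+|\alpha_j|^2+|\beta_j|^2+O(\varepsilon|\lambda_j|^2), \tag{15}
$$

$$
\zeta_j=F_j\zeta_{j-1}+G_j\alpha_j+O(\varepsilon|\lambda_j|),\qquad H_j\zeta_j=-\beta_j+O(\varepsilon|\lambda_j|). \tag{16}
$$

The next lemma adapts a classical argument for time-varying Kalman filters [21].

**Lemma 3 (Decay of the adjoint).** *Assume A1 and A3. There are $\delta_0,\gamma\in(0,1)$ with the following property. Suppose that $\varepsilon\le\delta_0$, that steps $s,\dots,k$ are regular, and that $|\hat x_j-p_j|\le\delta_0$ at these steps. Then*

$$
\|A_k\cdots A_{j+1}\|\le C\gamma^{k-j},\qquad s-1\le j\le k .
$$

*Proof:* The map $\psi_j(x)=f_j(x,\phi_j(x)-\phi_j(\hat x_{j-1}))$ sends $\hat x_{j-1}$ to $p_j$ and has Jacobian $N_j$ there. Choose $\tau$ with $L\rho^\tau\le1/4$. An exact orbit of the $\psi_j$ that starts at an estimate stays within $C\delta_0$ of the estimates for $\tau$ steps of the window. By A1 and A3, every product of $\tau$ consecutive $N_j$ in the window has norm at most $1/4+C\delta_0$. For small $\delta_0$ this is at most $1/2$, so products of the $N_j$ decay geometrically.

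The definitions give $\lambda_{j-1}=N_j^T(\lambda_j+H_j^T\beta_j)-J_j^T\alpha_j$. For $s\le i\le k$, Young's convolution inequality and then (15) yield

$$
Y_i:=\sum_{j=s-1}^i|\lambda_j|^2\le C|\lambda_i|^2+C\sum_{j=s}^i(|\alpha_j|^2+|\beta_j|^2)\le C|\lambda_i|^2+C\varepsilon Y_i .
$$

For small $\delta_0$, we obtain $Y_i\le C_3|\lambda_i|^2=C_3(Y_i-Y_{i-1})$ with a constant $C_3>1$. Hence $|\lambda_j|^2\le Y_j\le C_3(1-1/C_3)^{k-j}$. Since $u$ is arbitrary, the lemma follows. ∎

### B. Proof of the Theorem

Take $\theta=\max\{\theta_0,\gamma^{1/4}\}$ and use the notation of Appendix A with $z=\hat x$. Write $r=r_k\ge1$ and $\eta=\varepsilon r$. Let $\|\cdot\|_p$ denote the posterior $L^p$ norm. Since $c_j\le b_j$, Lemma 1 shows that $a_j=1+|e_{j-1}|+|w_j|+|v_j|$ satisfies

$$
\|a_j\|_4\le C\theta^{-(k-j)/2}r,\qquad \|e_k\|_2\le Cr. \tag{17}
$$

First suppose that $\eta>\delta_0^2$. Then $\Delta(r)\ge\delta_0^4r^2$ and $\varepsilon r^2\ge\delta_0^2r$. Bounds (6) and (7) follow from (17) and $\|P_k\|\le r^2$, and (9) is trivial.

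From now on, let $\eta\le\delta_0^2$. Let $m$ be the largest integer with $\theta^m\ge\eta$, and put $s=\max\{k-m,0\}$. For $s\le j\le k$,

$$
\varepsilon b_j\le\theta^{-(k-j)/2}\eta\le\sqrt\eta\le\delta_0<1 .
$$

By (3), these steps are regular and satisfy the hypotheses of Lemma 3. Therefore

$$
|\lambda_j|\le C\theta^{4(k-j)}\quad(s-1\le j\le k),\qquad |\lambda_{s-1}|\le C\eta\,\theta^{3(k-s+1)}. \tag{18}
$$

For $s>0$, the second bound uses $\theta^{k-s+1}<\eta$. For $s=0$, it holds because $F_0=0$ and so $\lambda_{-1}=0$. The vectors $\alpha_j,\beta_j,\zeta_j$ in the window, and also $\zeta_{s-1}$, are bounded by a constant times the corresponding $|\lambda_j|$.

Put $W=u^Te_k$ and $\sigma^2=u^TP_ku$. We will show that $W$ is close to a directional derivative of $U$, and then integrate by parts.

**Claim 1.** $\big\|W-\sum_{j=s}^k(\alpha_j^Tw_j+\beta_j^Tv_j)\big\|_2\le C\eta r$.

*Proof:* By A1,

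$$
\begin{aligned}
(x_j-p_j)/\varepsilon&=F_je_{j-1}+G_jw_j+O(\varepsilon a_j^2),\\
\nu_j&=H_j(F_je_{j-1}+G_jw_j)+v_j+O(\varepsilon a_j^2),
\end{aligned}
$$

and $|\nu_j|\le Ca_j$. Lemma 2 then gives

$$
e_j=A_je_{j-1}+(I-K_jH_j)G_jw_j-K_jv_j+O(\varepsilon a_j^2).
$$

Multiply by $\lambda_j^T$ and sum over $j$. The difference in the claim equals $\lambda_{s-1}^Te_{s-1}+\sum_jO(\varepsilon|\lambda_j|a_j^2)$. By (17) and (18), its $L^2$ norm is at most $C\eta r+C\varepsilon r^2\sum_j\theta^{3(k-j)}\le C\eta r$. ∎

Let $D$ be the derivative, in the variables (12), along the constant direction whose components are $\tilde\alpha_j=\alpha_j-J_j\zeta_{j-1}$ for $s\le j\le k$ and zero for $j<s$. Quantities with index $j<s$ have zero derivative.

**Claim 2.** *For $s\le j\le k$, with $t=k-j$,*

$$
\begin{aligned}
|De_j|+|Dw_j|+|Dv_j|&\le C\theta^{4t},\\
|D^2w_j|+|D^2v_j|&\le C\varepsilon\theta^{8t},\\
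\|De_j-\zeta_j\|_4+\|Dw_j-\alpha_j\|_4+\|Dv_j-\beta_j\|_4&\le C\eta\theta^{3t}.
\end{aligned}
$$

*Proof:* Put $\tilde N_j=\partial\Psi_j(x_{j-1})$ and $\tilde G_j=\partial_wf_j(x_{j-1},\varepsilon w_j)$. Then $De_{s-1}=0$ and

$$
De_j=\tilde N_jDe_{j-1}+\tilde G_j\tilde\alpha_j,\quad Dw_j=\tilde\alpha_j+\partial\phi_j(x_{j-1})De_{j-1},\quad Dv_j=-\partial h_j(x_j)De_j. \tag{19}
$$

By A3, $\|\tilde N_j\cdots\tilde N_{i+1}\|\le L\rho^{j-i}$ for every value of the noises. Together with $|\tilde\alpha_j|\le C\theta^{4t}$, this proves the first bound.

Differentiating again gives $D^2e_j=\tilde N_jD^2e_{j-1}+O(\varepsilon\theta^{8t})$, so $|D^2e_j|\le C\varepsilon\theta^{8t}$. Differentiating the other two identities in (19) proves the second bound.

The matrices $\tilde N_j$, $\tilde G_j$, $\partial\phi_j(x_{j-1})$ and $\partial h_j(x_j)$ differ from $N_j$, $G_j$, $J_j$ and $H_j$ by $O(\varepsilon a_j)$. By (16), $\zeta_j=N_j\zeta_{j-1}+G_j\tilde\alpha_j+O(\varepsilon\theta^{4t})$. Hence

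$$
De_j-\zeta_j=\tilde N_j(De_{j-1}-\zeta_{j-1})+O(\varepsilon a_j\theta^{4t}).
$$

By (17), the last term has $L^4$ norm at most $C\eta\theta^{3t}$. By (18), the initial value $-\zeta_{s-1}$ is $O(\eta\theta^{3(k-s+1)})$. Summing the recursion gives the stated bound on $De_j-\zeta_j$. Finally,

$$
\begin{aligned}
Dw_j-\alpha_j&=\partial\phi_j(x_{j-1})De_{j-1}-J_j\zeta_{j-1},\\
Dv_j-\beta_j&=H_j\zeta_j-\partial h_j(x_j)De_j+O(\varepsilon\theta^{4t}),
\end{aligned}
$$

which give the remaining bounds. ∎

Define the score

$$
S=DU=\sum_{j=s}^k\big(w_j^TDw_j+v_j^TDv_j\big).
$$

The two claims, (17) and Hölder's inequality give

$$
\|W-S\|_2\le C\eta r,\qquad \|DW-\sigma^2\|_2\le C\eta. \tag{20}
$$

They also give

$$
\begin{aligned}
\mathbb E_kDS&=\mathbb E_k\sum_{j=s}^k\big(|Dw_j|^2+|Dv_j|^2+w_j^TD^2w_j+v_j^TD^2v_j\big)\\
&=\sum_{j=s}^k(|\alpha_j|^2+|\beta_j|^2)+O(\eta)=\sigma^2+O(\eta).
\end{aligned} \tag{21}
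$$

The last equality follows by summing (15) and using (18).

The posterior density of $\tilde w$ is proportional to $e^{-U}$ and has Gaussian tails. Thus $\mathbb E_k[S\chi]=\mathbb E_k[D\chi]$ whenever $\chi$ is $C^1$ and both $\chi$ and $D\chi$ grow at most polynomially. Taking $\chi=1$, $W$ and $S$, and using (20) and (21), gives

$$
\mathbb E_kS=0,\qquad \mathbb E_k[SW]=\sigma^2+O(\eta),\qquad \mathbb E_kS^2=\sigma^2+O(\eta).
$$

Consequently $|\mathbb E_kW|\le C\eta r$, and

$$
\mathbb E_kW^2=2\mathbb E_k[SW]-\mathbb E_kS^2+\mathbb E_k(W-S)^2=\sigma^2+O(\eta+\eta^2r^2).
$$

Since $\eta\le1$, we have $\eta+\eta^2r^2\le2\Delta(r)$. As $u$ is arbitrary, (6) and (7) follow. They imply (8), because $M_k-\mathrm{Cov}_k$ is the outer product of the bias with itself.

For (9), we use the following fact [20, Sec. 3.3]. Let $Z$ be standard normal and let $\psi:\mathbb R\to[0,1]$ be continuous. Then the equation $\chi'(t)-t\chi(t)=\psi(t)-\mathbb E\psi(Z)$ has a $C^1$ solution with $|\chi|\le\sqrt{\pi/2}$ and $|\chi'|\le2$. Integration by parts gives

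$$
\mathbb E_k\psi(W/\sigma)-\mathbb E\psi(Z)=\mathbb E_k\Big[\chi'(W/\sigma)\Big(1-\frac{DW}{\sigma^2}\Big)\Big]-\mathbb E_k\Big[\frac{W-S}{\sigma}\,\chi(W/\sigma)\Big].
$$

By (20), the absolute value is at most $C\eta/\sigma^2+C\eta r/\sigma$. Taking the supremum over $\psi$ proves (9). ∎

## Appendix C: Proof of Theorem 3

Conservativeness follows from Theorem 2. In this appendix, $w_j,v_j$ are the actual noises and $e_j=(x_j-\hat x_j)/\varepsilon$. A *start* is time $0$ or a restart, and every other step is *accepted*. In Steps 1 and 2, the constants do not depend on $\delta$. At a regular accepted step, $\varepsilon(1+|\nu_j|)\le2\delta$, so Lemma 2 gives

$$
|\hat x_j-p_j|+|y_j-h_j(\hat x_j)|\le C\delta. \tag{22}
$$

**Step 1: every accepted step is regular.** We prove $\|P_k\|\le\bar\sigma$ by induction on $k$. At a start, $P_k=I$. Otherwise, choose $\tau$ with $\rho^\tau\bar\sigma\le1$, and let $s$ be the later of $k-\tau$ and the last start. In either case, $\rho^{k-s}\|P_s\|\le1$.

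Let $z'$ be the noise-free orbit from $\hat x_s$, with Jacobians $F_j',G_j',H_j'$. Let $P_k'$ be the Kalman covariance for these matrices, started from $P_s$. Steps $s+1,\dots,k$ are regular by the induction hypothesis, and there are at most $\tau$ of them. The Riccati map is Lipschitz on bounded sets of system matrices and covariances. Hence (22) and Lemma 2 give $\|P_k-P_k'\|\le C\delta$.

By the Gaussian conditioning formula, $\|P_k'\|$ is the maximum of $|t_k|^2$ subject to

$$
t_s=\sqrt{P_s}\,a,\qquad t_j=F_j't_{j-1}+G_j'\bar w_j,\qquad |a|^2+\sum_{j=s+1}^k\big(|\bar w_j|^2+|H_j't_j|^2\big)\le1 .
$$

Apply A2 to $z'+\mu t$ and $z'$, divide by $\mu^2$, and let $\mu\to0$. This gives $|t_k|^2\le L^3$. For small $\delta$, we conclude that $\|P_k\|\le L^3+1=\bar\sigma$.

**Step 2: a coarse error bound.** Fix $\vartheta$ with $\max\{\gamma,\sqrt\rho\}<\vartheta<1$, and put

$$
\Omega_k=\sum_{j=0}^k\vartheta^{k-j}(1+|w_j|+|v_j|).
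$$

Note that $\Omega_j\le\vartheta^{-(k-j)}\Omega_k$ for $j\le k$.

At a restart $s$, the true trajectory has least-squares cost at most $C\varepsilon^2\Omega_s^2$. The selected sequence therefore has such a cost too, and A2 gives $|e_s|\le C\Omega_s$. This bound also holds at $s=0$. Applying A2 from the last start, with (22), yields

$$
\varepsilon|e_k|\le C(\delta+\varepsilon\Omega_k)\quad\text{for all }k. \tag{23}
$$

**Step 3: a fine error bound.** At an accepted step, A1 and Lemma 2 give

$$
e_j=A_je_{j-1}+O\big(1+|w_j|+|v_j|+\min\{\varepsilon|e_{j-1}|,1\}\,|e_{j-1}|\big).
$$

If $\varepsilon\Omega_{j-1}\le\delta$, then (23) gives $\varepsilon|e_{j-1}|\le C\delta$. Otherwise it gives $|e_{j-1}|\le C\Omega_{j-1}$. In both cases, the remainder is $O(\delta|e_{j-1}|+\Omega_j)$, with a constant independent of $\delta$.

For small $\delta$, Lemma 3 applies to the steps after the last start $s$. The discrete Gronwall inequality gives

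$$
|e_k|\le C\sum_{j=s}^k(\gamma+C\delta)^{k-j}\Omega_j .
$$

Now fix $\delta$ so small that also $\gamma+C\delta<\vartheta$. Then $|e_k|\le C\Omega_k$ for every $k$.

**Step 4: conclusion.** It follows that $|\nu_k|\le C\Omega_k$ and $\mathcal R_k(\hat x)\le C\varepsilon^2\Omega_k^2$. A restart requires $\varepsilon|\nu_k|>\delta$, and hence $\Omega_k\ge c/\varepsilon$. The indicator term in (3) is therefore at most $C\Omega_k^2$. Thus $b_k\le C\Omega_k$ at every step.

By Jensen's inequality, $\sup_k\mathbb Ee^{c\Omega_k^2}\le C$ for a small constant $c$. This bounds the restart probability and gives $\sup_k\mathbb Er_k^4\le C$. Now (10) follows from (7) and (8). ∎

## Appendix D: Proofs of Theorems 4–6

### A. Proof of Theorem 4

Write $y=y_1$. The posterior is proportional to $e^{-V/\varepsilon^2}$, where

$$
V(x)=\tfrac12x^2+\tfrac12(y-h(x))^2 .
$$

Let $y\le0$. Since $h(x)\ge x$, we have $V''=1+h'^2+(h-y)h''\ge1/2$. Hence $V$ has a unique minimizer $x^*$. The identity $\mathbb E_1[(x-x^*)V']=\varepsilon^2$ gives $\mathbb E_1(x-x^*)^2\le2\varepsilon^2$. By Lemma 2,

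$$
\hat x_1=y/2+O(\varepsilon|y|+\varepsilon^2),\qquad \Sigma_1=\varepsilon^2/2+O(\varepsilon^3).
$$

*Small $|y|$.* Expanding $V'(x^*)=0$ gives

$$
x^*=y/2+y^2/32+O(|y|^3),\qquad V''(x^*)=2+y/4+O(y^2).
$$

For $|y|\le1$, the derivative $V'''$ is bounded. Thus $\mathbb E_1V'=0$ implies $\mathbb E_1x=x^*+O(\varepsilon^2)$. Integration by parts and the Cauchy–Schwarz inequality give

$$
\mathrm{Cov}_1\ge\frac{\varepsilon^2}{\mathbb E_1V''}=\varepsilon^2\Big(\frac12+\frac{|y|}{16}+O(y^2+\varepsilon)\Big).
$$

For a large $t_0$ and a small $y_*>0$, it follows that

$$
M_1-\Sigma_1\ge\varepsilon^2|y|/32+(y^2/64)^2\qquad\text{whenever } t_0\varepsilon\le|y|\le y_* .
$$

*Large $|y|$.* Let $y\le-y_*$ and $a=h'(y/2)\in(0,1)$. Convexity gives $h(y/2)\le ay/2$. Therefore $V'(y/2)\le(y/2)(1-a)^2<0$, and so $x^*>y/2$.

The slopes of $h$ on its two tails are $a_\pm=1\pm\int_0^1h''$. The ratio $(x^*-y/2)/|y|$ is continuous and positive, and it tends to $1/2-a_-/(1+a_-^2)>0$ as $y\to-\infty$. It is thus bounded below on $y\le-y_*$. For small $\varepsilon$, this gives $M_1-\Sigma_1\ge cy^2$.

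In both ranges, $r_1\le C|y|/\varepsilon$. This proves the first assertion.

*Affine estimates.* Let $y\to\pm\infty$. Outside the half-line $\{\pm x\ge1\}$, we have $V\ge x^2/2+(|y|-C)^2/2$. On that half-line, $V$ is quadratic with minimum $y^2/(2+2a_\pm^2)+O(|y|)$. Hence $x-a_\pm y/(1+a_\pm^2)$ stays bounded in posterior probability.

The two slopes $a_\pm/(1+a_\pm^2)$ differ, because $a_+\ne a_-$ and $a_+a_-\ne1$. An affine estimate misses at least one of them, so $M_1$ is unbounded. ∎

### B. Proof of Theorem 5

Run the method on $h(x)=x$, and put $\nu=y_1/\varepsilon\in[-1,1]$. The posterior of $z=x/\varepsilon$ is $\mathcal N(\nu/2,1/2)$.

Divide $[2,3]$ into $N+1$ equal intervals. The interior of one of them contains no rescaled query point. Let $\chi\ge0$ be a translate of a fixed non-zero smooth bump, supported in that interior, with $|\chi'|,|\chi''|\le1$. The function $\tilde h(x)=x-\varepsilon^2\chi(x/\varepsilon)$ is admissible, and the method returns the same output for it.

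Replacing $h$ by $\tilde h$ multiplies the unnormalized posterior density of $z$ by $\exp(\varepsilon(z-\nu)\chi(z)+O(\varepsilon^2))$. The variance of $z$ therefore increases by

$$
\varepsilon\,\mathbb E_1\Big[\big((z-\nu/2)^2-\tfrac12\big)(z-\nu)\chi(z)\Big]+O(\varepsilon^2),
$$

where the expectation is under the unperturbed posterior. On $[2,3]$, the first two factors are at least $7/4$ and $1$. For small $\varepsilon$, the increase is thus at least $c_N\varepsilon$. Conservativeness for $\tilde h$ forces $\Sigma\ge\varepsilon^2/2+c_N\varepsilon^3$. ∎

### C. Proof of Theorem 6

For small $\varepsilon$, induction shows that all sigma points stay in $[1/2,3/2]$, where the model is linear. The filter is then the Kalman filter, with $\hat x_k=1$, zero innovations and $\Sigma_k\le\varepsilon^2$.

Up to normalization, the posterior law of $F(x_k)$ evolves by the kernel

$$
\mathcal Q(u,B)=\int\mathbf 1_B(F(x))\exp\Big(-\frac{(x-u)^2+h(x)^2}{2\varepsilon^2}\Big)dx .
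$$

The variable $u$ ranges over a bounded set, and $F$ and $h$ are constant on each tail. Hence $\mathcal Q(u,\cdot)\le C_\varepsilon\mathcal Q(u',\cdot)$ for all $u,u'$. For a kernel with this property, the normalized iterates of any two initial laws merge in total variation, by Birkhoff's contraction theorem [22].

Apply this to the initial law and its mirror image. The kernel commutes with reflection, so the posterior of $F(x_{k-1})$ becomes symmetric as $k\to\infty$. The likelihood is even and lies between two positive constants, so the posterior of $x_k$ also becomes symmetric. Therefore

$$
M_k\ge\mathbb P(x_k\le0\mid y_1,\dots,y_k)\to1/2 . \qquad ∎
$$
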